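\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\tilde O}

\begin{document}

\begin{center}\large\bf
THE OPTIMAL TRADE-OFF BETWEEN ITERATIONS AND NOISE\\
FOR HIGHLY SMOOTH ZEROTH-ORDER METHODS\\ UNDER THE PL CONDITION
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\small{\bf Abstract} -- Gradient-free methods are compared by the number of
sequential iterations, the number of oracle calls, and the admissible level of adversarial
noise. It has been suggested that under the Polyak--\L ojasiewicz (PL) condition one method
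is optimal by all three criteria. We show that no such method exists when the smoothness
order $\beta$ exceeds $2$, and we determine the trade-off in high dimension $d$. For methods
with polynomially many calls, the optimal number of iterations is a staircase function of
the noise level. It jumps at $d^{-1/2},d^{-1},d^{-2},d^{-5/2},d^{-3},\dots$, as far as the
smoothness allows, and has no jump at $d^{-3/2}$. We find the height of every step, for
every $\beta$, up to logarithmic factors. With unit smoothness constants, unit initial gap,
condition number $\kappa$ and $\beta\ge4$, the height falls from $\kappa^{5/6}$ at the
largest admissible noise to $\kappa^{\beta/(2(\beta-1))}$ for exact values. The kernel
method has the bound $\kappa$.}

\section{Introduction}

In black-box optimization a method sees only values of the objective, and these are usually
inexact. Three quantities describe its quality: the number $N$ of sequential iterations, the
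total number $T$ of oracle calls, and the level $\Delta$ of adversarial noise it tolerates.

For PL functions of smoothness order $\beta$, Gasnikov, Lobanov and Stonyakin \cite{GLS}
gave a batched kernel method with $\tO(\kappa)$ iterations. They suggested that it is optimal
by all three criteria, and noted that its iteration bound is known to be optimal only for
$\beta=2$. This leaves two questions. How many iterations are needed when $\beta>2$? Can the
smallest number of iterations be combined with the largest noise?

We answer both in high dimension, and the second answer is no. A large batch saves iterations
by estimating higher derivatives. But a term of degree $k$ in unknown directions has size
about $d^{-k/2}$ at the points a method can find. Noise above this level hides the $k$-th
derivative, while the gradient survives up to the level $d^{-1/2}$. Table~\ref{tab:main}
gives the resulting complexity.

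\begin{table}[h]\centering\small
\caption{Optimal number of iterations with polynomially many calls, up to logarithmic factors.
Noise is measured in units of the accuracy $\varepsilon$. The signs $\ll$ hide factors
polynomial in $\kappa$, $F/\varepsilon$ and $\log(dT)$, where $F$ is the initial gap.
$K_q$ is defined in \eqref{eq:K}; an index above $\beta$ is replaced by $\beta$.}
\label{tab:main}
\begin{tabular}{ccc}\toprule
Noise level & Iterations & $L_2=L_\beta=F=1$, index $\le\beta$\\\midrule
$d^{-1/2}\ll\Delta$ & unsolvable & unsolvable\\
$d^{-1}\ll\Delta\ll d^{-1/2}$ & $\sqrt{\kappa K_4}$ & $\kappa^{5/6}$\\
$d^{-2}\ll\Delta\ll d^{-1}$ & $K_4$ & $\kappa^{2/3}$\\
$d^{-(k+1)/2}\ll\Delta\ll d^{-k/2}$, \ $k\ge4$ & $K_{k+1}$ & $\kappa^{(k+1)/(2k)}$\\
$\Delta=0$ & $K_\beta$ & $\kappa^{\beta/(2(\beta-1))}$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution}
\begin{itemize}
\item We give an accelerated method that improves the guarantees of \cite{GLS} in all three
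criteria and tolerates noise of order $d^{-1/2}$ (Theorem~\ref{th:acc}).
\item We give faster methods for smaller noise. One of them reaches the rate of third-order
methods using only Hessians, without convexity (Theorem~\ref{th:high}).
\item We prove matching lower bounds on every step of the staircase (Theorem~\ref{th:low}).
They hold for randomized methods with unrestricted query points, globally PL objectives, and
noise that is a fixed function of the point.
\item We conclude that the three criteria are incompatible for every $\beta>2$
(Corollary~\ref{cor}).
\end{itemize}

\subsection{Paper organization}
Section~\ref{s:rel} reviews earlier work and Section~\ref{s:setup} states the problem.
Section~\ref{s:acc} treats the largest noise and Section~\ref{s:ext} smaller noise.
Section~\ref{s:low} gives the lower bounds. Sections~\ref{s:disc} and~\ref{s:concl} discuss
the results and conclude. All proofs are in the Appendix.

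\section{Related Work}\label{s:rel}

\paragraph{Polyak--\L ojasiewicz condition.} Gradient descent needs
$O(\kappa\log(F/\varepsilon))$ steps \cite{Polyak}. This is optimal for first-order methods
when only the gradient is Lipschitz \cite{YFL}. Cubic regularization under gradient
domination was analysed in \cite{NP}.

\paragraph{Kernel approximation and adversarial noise.} Higher smoothness was exploited in
\cite{PT,BP,ACPT}. Admissible noise for convex problems was studied in \cite{RL,PPTG}, by
hiding a random direction below the noise. The closest work is that of Loginov et al.\
\cite{Log}, on highly smooth strongly convex functions. They determine the number of calls
under random noise, and the admissible adversarial level up to a factor $\sqrt{\log T}$.
Their method takes $\tO(\sqrt\kappa)$ iterations, and their lower bound on iterations is
$\Omega(\log d)$. We use their random-frame gradient estimate.

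\paragraph{Acceleration without convexity.} Our accelerated method follows the idea of
\cite{Guilty}: run a convex method and exploit any failure of convexity. Under the PL
condition, the exact-gradient rates of \cite{Guilty} correspond to the second row of
Table~\ref{tab:main}. To keep them with large gradient errors we use recursive regularization
\cite{AZ} and an error analysis in the style of \cite{SLB}. Tensor steps are standard
\cite{Birgin}. For convex functions, Nesterov \cite{Superfast} showed that Hessians can
replace third derivatives.

\paragraph{Lower bounds.} The argument that one parallel round reveals one random direction
goes back to \cite{Nem}; see also \cite{DG}. Nonconvex chains come from \cite{CDHS}, and a PL
chain from \cite{YFL}. Block chains matching the rates of \cite{Guilty} for deterministic
first-order methods appear in \cite{Zhou}; our subdivision of links is in the same spirit.
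To our knowledge, the dependence of the iteration complexity on the noise and the polynomial
chains of Appendix~\ref{a:poly} are new.

\section{Setup}\label{s:setup}

We minimize $f:\R^d\to\R$, starting from the origin, and write $f^*=\min f$.

\subsection{Notation}
Fix $\beta>2$ and put $l=\lceil\beta\rceil-1$. Vectors carry the Euclidean norm and
derivatives the operator norm; $B(x,r)$ is a closed ball. For $q\ge2$ and
$j=\lceil q\rceil-1$, let $[f]_q$ be the least constant with
$\|D^jf(x)-D^jf(y)\|\le[f]_q\|x-y\|^{q-j}$. Positive constants $c,C$ depend only on $\beta$
and may change from line to line. The symbol $\tO$ hides powers of
$\log(2d\kappa F/\varepsilon)$.

\subsection{Assumptions on the objective function}
\begin{assumption}[Higher order smoothness]\label{as1}
$\|\nabla^2f\|\le L_2$ on $\R^d$ and $[f]_\beta\le L_\beta$.
\end{assumption}
\begin{assumption}[$\mu$-PL]\label{as2}
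$\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$, and $f(0)-f^*\le F$.
\end{assumption}
Up to a factor $C$, the bound on $[f]_\beta$ is the Taylor-remainder condition of \cite{GLS}.
Let $\kappa=L_2/\mu\ge1$ and $R_0=(L_2/L_\beta)^{1/(\beta-2)}$. For $2\le q\le\beta$ put
\begin{equation}\label{eq:K}
L_q=L_2R_0^{2-q},\qquad \rho=\min\Big\{\kappa,\frac{\sqrt{F/\mu}}{R_0}\Big\},\qquad
K_q=\rho\,(\kappa/\rho)^{1/(q-1)} .
\end{equation}
Here $\rho$ compares the distance to the solution with the distance $R_0$ over which the
Hessian can change completely. The numbers $K_q$ are nonincreasing in $q$, and $K_2=\kappa$.
We assume $K_\beta\ge1$, which can be arranged by increasing $F$. Finally, let
\[
q_k=\min\{\beta,\max\{4,k+1\}\},\qquad N_1=\sqrt{\kappa K_{q_1}},\qquad
N_k=K_{q_k}\quad(2\le k\le l).
\]
In particular $N_l=K_\beta$.

\subsection{Assumptions on the zero-order oracle}
The oracle returns $\tilde f(x)$, where $\tilde f$ is an arbitrary function with
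$|\tilde f-f|\le\Delta$.
\begin{definition}
In each iteration a method chooses a batch of points, using its random bits and all earlier
answers, and receives their oracle values. It knows the parameters above. It \emph{solves}
the problem if, for every $f$ satisfying Assumptions~\ref{as1}--\ref{as2} and every oracle,
its output satisfies $f(\hat x)-f^*\le\varepsilon$ with probability at least $2/3$.
\end{definition}
We take $0<\varepsilon<F$. As usual in oracle complexity, arithmetic is not counted.

\section{Accelerated Zero-Order Method}\label{s:acc}

All our methods share one outer loop, Algorithm~\ref{alg:out}. It halves a bound $h$ on the
gap $f(x)-f^*$. For a chosen order $q$, the parameters at level $h$ are
\begin{equation}\label{eq:par}
g=\sqrt{\mu h/2},\qquad \sigma=\max\{\mu,\;C_1(L_qg^{q-2})^{1/(q-1)}\},\qquad
r=g/\sigma,\qquad \eta=gr/100,
\end{equation}
where $C_1$ is a large constant. We write $\widehat\nabla$ for an estimated gradient and
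$\lambda=\log(e\kappa)$.

\begin{algorithm}[h]\caption{Outer loop}\label{alg:out}
\begin{algorithmic}
\STATE $x\gets0$
\FOR{$h=F,F/2,F/4,\dots$ while $h>\varepsilon$}
\IF{$\sigma\ge L_2$}
\STATE repeat $\lceil2\kappa\rceil$ times: $x\gets x-\widehat\nabla f(x)/L_2$
\ELSE
\STATE repeat $\lceil h/\eta\rceil$ times: a \emph{local step} at $x$ returns a set $S$ and
estimates of $f(u)-f(x)$ for $u\in S$; if the least estimate is at most $-3\eta/4$, move $x$
to that point
\ENDIF
\ENDFOR
\STATE {\bf Return} $x$
\end{algorithmic}
\end{algorithm}

The \emph{probes} of a pair $y\ne u$ are the four points $y\pm rv$ and $u\pm rv$, where
$v=(u-y)/\|u-y\|$. They turn negative curvature between $y$ and $u$ into a decrease of $f$.
In Algorithm~\ref{alg:acc}, $\Pi$ is the projection onto $B(x,r)$. Gradients are estimated
with error at most $\delta=c_2g/\lambda$, where $c_2$ is a small constant.

\begin{algorithm}[h]\caption{Accelerated local step at $x$ (order $q=q_1$)}\label{alg:acc}
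\begin{algorithmic}
\STATE $L=17L_2$, \ $\Lambda=\log(4\eta L_2/\delta^2)$, \
$J=\lceil\log_2(L_2/\sigma)\rceil$, \ $z_0=x$
\FOR{$j=0$ {\bf to} $J$}
\STATE $\sigma_j=2^j\sigma$, \ $\theta=\sqrt{\sigma_j/L}$, \
$\phi_j=f+2\sum_{i\le j}\sigma_i\|\cdot-z_i\|^2$, \ $x_{-1}=x_0=z_j$
\FOR{$t=0$ {\bf to} $\lceil\Lambda/\theta\rceil-1$}
\STATE $y_t=x_t+\frac{1-\theta}{1+\theta}(x_t-x_{t-1})$, \qquad
$x_{t+1}=\Pi\big(y_t-\widehat\nabla\phi_j(y_t)/L\big)$
\ENDFOR
\STATE $z_{j+1}=x_{\lceil\Lambda/\theta\rceil}$
\ENDFOR
\STATE $z_{J+2}=\Pi\big(z_{J+1}-\widehat\nabla\phi_J(z_{J+1})/L\big)$
\STATE $S$: all points $x_t$ and $z_i$, and the probes of all pairs $(y_t,x_t)$ and $(y_t,z_i)$
\STATE Estimate $f(u)-f(x)=\int_0^1\ip{\nabla f(x+s(u-x))}{u-x}\,ds$, $u\in S$, by Simpson's rule
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:acc}
Algorithms~\ref{alg:out}--\ref{alg:acc} solve the problem with $N=\tO(N_1)$ iterations and
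$T=\tO(dN_1)$ oracle calls whenever
\[
\Delta\le\frac{c}{\log^C(2d\kappa F/\varepsilon)}\cdot
\frac{(\mu\varepsilon)^{\beta/(2(\beta-1))}}{L_\beta^{1/(\beta-1)}\sqrt d}.
\]
\end{theorem}

The best bounds stated in \cite{GLS} are $\tO(\kappa)$ iterations, $\tO(d\kappa)$ calls and
noise $(\mu\varepsilon)^{\beta/(2(\beta-1))}/d$. Theorem~\ref{th:acc} replaces $\kappa$ by
$N_1\le\kappa$ and gains a factor $\sqrt d$ in the noise, up to logarithms. For small
$\varepsilon$, this noise level is optimal up to logarithms already for strongly convex
functions \cite[Theorem~1(c)]{Log}. The proof is in Appendix~\ref{a:acc}.

\section{Extended Analysis for Smaller Noise}\label{s:ext}

With noise below $d^{-k/2}$, one batch yields the Taylor polynomial of degree $k$ at a point
(Lemma~\ref{l:model}). We use such models in Algorithm~\ref{alg:out} with $q=q_k$.

\subsection{Newton local step}
Let $k=2$ and $\phi=f+2\sigma\|\cdot-x\|^2$. Define
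\[
\mathcal M_u(w)=\ip{\nabla\phi(u)}{w}+\tfrac12\nabla^2\phi(u)[w,w]+\tfrac\sigma2\|w\|^2 .
\]
Start at $u_0=x$ and make $n=O(\lambda)$ steps. In step $t$, let $w$ minimize the estimate of
$\mathcal M_{u_t}$ on $B(0,r)$. Let $u_{t+1}$ be whichever of $u_t+w/2$ and $u_t-w$ has the
smaller observed value of $\phi$. The set $S$ consists of the $u_t$ and the probes of the
pairs $(u_t,u_n)$, and its points are compared by oracle values. The two trial points are
chosen so that the unknown cubic term cancels in a weighted average.

\subsection{Tensor local step}
Let $k\ge3$. Take $S=B(x,r)$, and estimate $f(u)-f(x)$ by the model of degree $k$ at $x$.

\begin{theorem}\label{th:high}
Let $2\le k\le l$ and $\Delta\le c\,\varepsilon\kappa^{-C}d^{-k/2}$. Then
Algorithm~\ref{alg:out} with these local steps solves the problem with $N=\tO(N_k)$
iterations and $T=\tO((d\kappa)^C)$ oracle calls.
\end{theorem}

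Since $N_2=N_3$ when $\beta>3$, third derivatives give no gain over Hessians. This is the
missing jump in Table~\ref{tab:main}. The proof is in Appendix~\ref{a:high}.

\section{Lower Bounds for Table~\ref{tab:main}}\label{s:low}

\begin{theorem}\label{th:low}
There are $c,C$ depending only on $\beta$ such that the following holds. Consider methods
with at most $T\ge1$ calls, and put $\ell=\log(2dT)$. Suppose that $K_\beta\ge C$,
$\varepsilon\le cF$ and $d\ge\kappa^C\ell^2$.
\begin{itemize}
\item[(a)] If $\Delta\ge F\kappa^C(\ell^2/d)^{1/2}$, no method solves the problem.
\item[(b)] If $1\le k\le l$ and $\Delta\ge F\kappa^C(\ell^2/d)^{(k+1)/2}$, every method that
solves the problem makes at least $cN_k$ iterations.
\item[(c)] Even for $\Delta=0$, every such method makes at least $cK_\beta$ iterations.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{a:low}. Theorems~\ref{th:acc}--\ref{th:low} together give
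Table~\ref{tab:main}. Since $N_1\ge K_\beta\sqrt{\kappa/K_\beta}$, they also give the
following.

\begin{corollary}\label{cor}
Let $L_2=L_\beta=F=1$, let $\varepsilon$ be a small constant, $\kappa\ge C$, $d\ge\kappa^C$
and $T\le d^{\,C}$. With exact values the optimal number of iterations is $K_\beta$, up to
logarithms. Every method that tolerates the noise level of Theorem~\ref{th:acc} needs at least
$c\,\kappa^{(\beta-2)/(4(\beta-1))}K_\beta$ iterations.
\end{corollary}

\begin{remark}
When $\kappa/\rho$ is polynomially large, the largest noise compatible with $\tO(K_\beta)$
iterations has order $d^{-1}$ for $\beta\le4$ and $d^{-l/2}$ for $\beta>4$, as a function of
the dimension. The largest admissible noise has order $d^{-1/2}$ for every $\beta$.
\end{remark}

\section{Discussion}\label{s:disc}

Optimality by three criteria can be read in two ways. If each criterion is compared with its
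own optimum, Corollary~\ref{cor} rules it out. If the noise is first fixed at its maximum, the
optimal number of iterations is $N_1$. Theorem~\ref{th:acc} attains it, and it is smaller than
$\kappa$ whenever $\rho<\kappa$. At that noise level a batch larger than $\tO(d)$ does not
reduce the number of iterations beyond logarithmic factors.

The results have limits. The jumps are located exactly in the exponent of $d$, but only up to
powers of $\kappa$, $F/\varepsilon$ and $\ell$; we do not describe the transition inside a jump. The
lower bounds require $d$ to exceed a power of $\kappa$. We do not prove that the numbers of
oracle calls are optimal. The tensor step minimizes a polynomial over a ball, which may be
computationally expensive.

\section{Conclusions}\label{s:concl}

We determined the iteration complexity of highly smooth zeroth-order optimization under the
PL condition, in high dimension, as a function of the adversarial noise level. Smoothness
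beyond order four reduces it only when the noise is below $d^{-2}$. For every $\beta>2$, the
fewest iterations and the largest noise cannot be had together.

\appendix

\section{Auxiliary Facts and Results}

\subsection{Intermediate smoothness}
For a unit vector $v$, the function $s\mapsto\nabla^2f(x+sv)[v,v]$ is bounded by $L_2$. On
$[0,R_0]$ it differs from its Taylor polynomial of degree $l-2$ by at most
$L_\beta R_0^{\beta-2}=L_2$. Equivalence of norms on polynomials and polarization give
$\|D^jf\|\le CL_j$ for $2\le j\le l$. Hence $[f]_q\le CL_q$ for $q=\beta$ and for integers
$q\in[2,\beta]$. By \eqref{eq:par}, $L_qr^{q-2}\le\sigma C_1^{1-q}$. We fix $C_1$ so large that
\begin{equation}\label{eq:rem}
[f]_q\,r^{q-2}\le10^{-6}\sigma,\qquad\text{that is,}\qquad [f]_q\,r^q\le10^{-4}\eta .
\end{equation}
If $\sigma<L_2$, then $L_qr^{q-2}<L_2$ and so $r\le R_0$.

\subsection{Gradient estimate}
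\begin{lemma}\label{l:grad}
For $\gamma>0$ and $0<\alpha<1/2$, one batch of $2ld$ calls gives, with probability
$1-\alpha$,
$\|\widehat\nabla f(x)-\nabla f(x)\|\le
C\big(L_\beta\gamma^{\beta-1}\sqrt{\log(d/\alpha)}+\sqrt d\,\Delta/\gamma\big)$.
\end{lemma}
\begin{proof}
Choose weights with $\sum_{j=1}^la_j(p(j)-p(-j))=p'(0)$ for all polynomials of degree at most
$l$. For a uniformly random orthonormal basis $(e_i)$ put
\[
\widehat\nabla f(x)=\gamma^{-1}\sum_{i}\sum_ja_j
\big(\tilde f(x+j\gamma e_i)-\tilde f(x-j\gamma e_i)\big)e_i .
\]
The noise contributes at most $C\Delta/\gamma$ to each coordinate. The Taylor remainder
contributes an odd function of $e_i$ with Lipschitz constant $CL_\beta\gamma^{\beta-1}$. By
L\'evy's inequality, an odd $1$-Lipschitz function on the sphere exceeds $s$ in modulus with
probability at most $2e^{-cds^2}$. A union bound over $i$ finishes the proof.
\end{proof}

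\subsection{Taylor models}
\begin{lemma}\label{l:model}
Let $\sigma<L_2$, $k\le l$, $f(u)-f^*\le2h$, and $\xi=c_3g^2/(\lambda L_2)$ with a small
constant $c_3$. If $\Delta\le c\varepsilon\kappa^{-C}d^{-k/2}$, then one batch of
$C(d\kappa)^C/\alpha$ calls gives, with probability $1-\alpha$, the Taylor polynomial of degree
$k$ of $f(u+\cdot)-f(u)$ with error at most $\xi$ on $B(0,r)$.
\end{lemma}
\begin{proof}
Let $Z$ be standard Gaussian and $H_j$ the Hermite tensor. Then
$\mathbb E[\varphi(Z)H_j(Z)]=\mathbb E D^j\varphi(Z)$ and
$\mathbb E\ip{H_j(Z)}{A}^2\le j!\|A\|_F^2$. With $s=\gamma/\sqrt d$ and $\gamma\le r$, estimate
$D^jf(u)$ by
\[
\frac1{Bs^j}\sum_{b=1}^B\big(\tilde f(u+sZ_b)-\tilde f(u)\big)H_j(Z_b).
\]
It suffices to bound $r^j$ times each of the following three errors by $c\xi$.

\emph{Bias.} Let $a=\min\{1,\beta-j\}$. The bias is at most $CL_{j+a}\gamma^a$. Since
$r\le R_0$, we have $r^jL_{j+a}\gamma^a\le L_2r^2(\gamma/r)^a$. Also
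$L_2r^2/\xi\le C\lambda\kappa^2$. So $\gamma=cr\kappa^{-C}$ suffices.

\emph{Sampling.} We have $\|\nabla f(u)\|^2\le4L_2h$ and $\gamma^2\le h/\mu$. So the noiseless
estimate has variance at most $Cd^j\kappa^2h^2/(Bs^{2j})$ in Frobenius norm. Chebyshev's
inequality applies.

\emph{Noise.} By Cauchy--Schwarz it contributes at most
$2\Delta s^{-j}\|B^{-1}\sum_bH_j(Z_b)^{\otimes2}\|^{1/2}$. By Chebyshev's inequality, this
matrix is within $1$ of its mean, whose norm is at most $j!$. Multiplying by $r^j$ gives
$C\Delta\kappa^Cd^{j/2}$. This is at most $c\xi$, since $\xi\ge c\varepsilon/(\kappa\lambda)$.
\end{proof}

\subsection{The outer loop}
Call a local step at $x$ \emph{valid} if its estimates have error at most $\eta/4$, and the
hypothesis
\begin{equation}\tag{H}
f(u)>f(x)-\eta\quad\text{for all }u\in S
\end{equation}
implies that $\|\nabla f(\bar u)\|\le g$ for some $\bar u\in S$.

\begin{lemma}\label{l:out}
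If all local steps are valid and the plain gradient steps have gradient error at most $g$,
Algorithm~\ref{alg:out} returns an $\varepsilon$-solution. Each level uses either $O(K_q)$
gradient steps, or $O(\sigma/\mu)$ local steps with $\sigma/\mu=O(K_q)$.
\end{lemma}
\begin{proof}
Suppose the gap is at most $h$ at the start of a level. A plain step changes $f$ by at most
$(g^2-\|\nabla f\|^2)/(2L_2)$. So $\lceil2\kappa\rceil$ steps leave a gap of at most
$e^{-2}h+h/4\le h/2$.

A local step either stays at $x$ or decreases $f$ by at least $\eta/2$. If it stays, (H)
holds, and $f(x)-f^*<\eta+g^2/(2\mu)\le h/2$. So the gap is at most $h/2$ after
$\lceil h/\eta\rceil=\lceil200\sigma/\mu\rceil$ steps. Finally,
$L_qg^{q-2}\mu^{1-q}\le\kappa(\sqrt{F/\mu}/R_0)^{q-2}$, which gives
$\min\{\sigma,L_2\}\le C\mu K_q$.
\end{proof}

\subsection{Probes}
Call a point $y\in B(x,3r)$ \emph{low} if $f(y)\le f(x)+4\eta$.
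\begin{lemma}\label{l:probe}
Let $q\le4$ and assume {\rm(H)}. If $y,u$ are low and their probes lie in $S$, then the second
derivative of $f$ in the direction $v=(u-y)/\|u-y\|$ is at least $-\sigma$ on $[y,u]$.
\end{lemma}
\begin{proof}
We have $f(y+rv)+f(y-rv)-2f(y)>-10\eta$. The cubic term cancels in this expression, so
$r^2\nabla^2f(y)[v,v]\ge-10\eta-2[f]_qr^q$. The same holds at $u$. On the segment, the second
derivative is within $[f]_q(6r)^{q-2}$ of an affine function. By \eqref{eq:rem} it is at least
$-11\eta/r^2\ge-\sigma$ there.
\end{proof}

\section{Proof of Theorem~\ref{th:acc}}\label{a:acc}

Assume for now that all gradient errors are at most $\delta$. We show that
Algorithm~\ref{alg:acc} is valid.

We have $S\subset B(x,4r)$. The integrand in Simpson's rule is within $[f]_q(4r)^q$ of a
quadratic polynomial. So each estimate has error at most $2[f]_q(4r)^q+4r\delta\le\eta/4$.
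Also $\Lambda\le3\lambda+2\log(1/c_2)$, so $(\Lambda+1)\delta^2/\sigma\le\eta$ for small $c_2$.

Assume (H). Since $L_2\le\sigma_J<2L_2$, each $\phi_j$ is $L$-smooth and $\theta\le1/2$. By
Lemma~\ref{l:probe}, every probed pair of low points satisfies
\begin{equation}\label{eq:sc}
\phi_j(u)\ge\phi_j(y)+\ip{\nabla\phi_j(y)}{u-y}+\sigma_j\|u-y\|^2 .
\end{equation}
The descent lemma and the optimality condition for $\Pi$ give, for every $w\in B(x,r)$,
\begin{equation}\label{eq:prox}
\phi_j(x_{t+1})\le\phi_j(y_t)+\ip{\nabla\phi_j(y_t)}{w-y_t}+\tfrac L2\|w-y_t\|^2
-\tfrac L2\|w-x_{t+1}\|^2+\delta\|w-x_{t+1}\| .
\end{equation}

\subsection{All iterates are low}
Put $b=(1-\theta)/(1+\theta)$ and
$\mathcal E_t=\phi_j(x_t)+\frac{L(1-\theta)}2\|x_t-x_{t-1}\|^2$. Suppose that
$\mathcal E\le f(x)+\eta$ at all times up to $t$. By (H), $x_t$ and $x_{t-1}$ have values
within $\eta$ of $f(x)$, and $L\|x_t-x_{t-1}\|^2\le8\eta$. Smoothness along the line through
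them gives
\[
f(y_t)\le(1+b)f(x_t)-bf(x_{t-1})+L_2\|x_t-x_{t-1}\|^2\le f(x)+4\eta .
\]
So $y_t$ is low. Apply \eqref{eq:prox} with $w=x_t$ and \eqref{eq:sc}. Using $b^2\le1-\theta$
and $\delta a\le L\theta a^2/2+\theta\delta^2/(2\sigma_j)$, we obtain
$\mathcal E_{t+1}\le\mathcal E_t+\theta\delta^2/(2\sigma_j)$. The energy does not increase
between stages, because $\phi_{j+1}(z_{j+1})=\phi_j(z_{j+1})$. Its total increase is at most
$(\Lambda+1)\delta^2/\sigma\le\eta$, which closes the induction. In particular (H) gives
$\|z_{J+1}-x\|\le\sqrt{\eta/\sigma}=r/10$.

For the last step put $a=\|z_{J+2}-z_{J+1}\|$. Inequality \eqref{eq:prox} with
$w=y_t=z_{J+1}$ reads
\begin{equation}\label{eq:last}
\phi_J(z_{J+2})\le\phi_J(z_{J+1})-La^2/2+\delta a .
\end{equation}
So $\phi_J(z_{J+2})\le f(x)+2\eta$. Hence $z_{J+2}$ is low and interior to $B(x,r)$.

\subsection{Convergence rate of one stage}
Fix $u\in\{z_0,\dots,z_{J+2}\}$. Put $v_t=x_{t-1}+(x_t-x_{t-1})/\theta$ and
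$w=(1-\theta)x_t+\theta u$. Then
\[
w-x_{t+1}=\theta(u-v_{t+1}),\qquad w-y_t=\theta\big(\theta(u-y_t)+(1-\theta)(u-v_t)\big).
\]
Let $P_t=\phi_j(x_t)-\phi_j(u)+\frac{\sigma_j}2\|u-v_t\|^2$. Insert $w$ in \eqref{eq:prox} and
use \eqref{eq:sc} for $(y_t,x_t)$ and $(y_t,u)$:
\begin{align*}
P_{t+1}&\le(1-\theta)P_t-\tfrac{\theta\sigma_j}2\|u-y_t\|^2
-\tfrac{\theta(1-\theta)\sigma_j}2\|v_t-y_t\|^2+\theta\delta\|u-v_{t+1}\|\\
&\le(1-\theta)P_t-\tfrac{\theta\sigma_j}8\|u-v_t\|^2
+\tfrac{\theta\sigma_j}8\|u-v_{t+1}\|^2+\tfrac{2\theta\delta^2}{\sigma_j}.
\end{align*}
Thus $P'_t=P_t-\frac{\theta\sigma_j}8\|u-v_t\|^2$ satisfies
$P'_{t+1}\le(1-\theta)P'_t+2\theta\delta^2/\sigma_j$. Moreover
$P'_0\le\phi_j(z_j)-f(u)\le2\eta$ and $2\eta e^{-\Lambda}\le\delta^2/\sigma_j$. Therefore
\begin{equation}\label{eq:stage}
\phi_j(z_{j+1})\le\phi_j(u)+3\delta^2/\sigma_j .
\end{equation}

\subsection{The final gradient}
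For $1\le j\le J$, two applications of \eqref{eq:stage} give
\[
\phi_j(z_{j+1})\le\phi_{j-1}(z_j)+3\delta^2/\sigma_j\le\phi_{j-1}(z_{j+1})+9\delta^2/\sigma_j .
\]
So $\|z_{j+1}-z_j\|\le3\delta/\sigma_j$, and $\|z_{J+1}-z_j\|\le6\delta/\sigma_j$. Next,
\eqref{eq:last} and \eqref{eq:stage} with $u=z_{J+2}$ give $La\le C\delta$. The last projection
is inactive, so $\|\nabla\phi_J(z_{J+1})\|\le C\delta$. Hence, for small $c_2$,
\[
\|\nabla f(z_{J+1})\|\le C\delta+24J\delta+4\sigma r/10\le g .
\]
The step is valid.

\subsection{Complexity}
A local step takes $O(\lambda\sqrt{L_2/\sigma})$ iterations and $O(\lambda)$ times as many
gradient estimates. By Lemma~\ref{l:out}, a level takes $O(\lambda N_1)$ iterations. There are
at most $1+\log_2(F/\varepsilon)$ levels. Apply Lemma~\ref{l:grad} with $1/\alpha$ equal to
three times the number of estimates, and with
$L_\beta\gamma^{\beta-1}\sqrt{\log(d/\alpha)}=c\delta$. All errors are then at most $\delta$
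with probability $2/3$, provided $\Delta\le c\delta\gamma/\sqrt d$. Since
$\delta\ge c\sqrt{\mu\varepsilon}/\lambda$, this follows from the assumption on $\Delta$. \qed

\section{Proof of Theorem~\ref{th:high}}\label{a:high}

In the plain gradient steps, forward differences have error $C\sqrt{dL_2\Delta}\le g$. By
Lemma~\ref{l:model} and a union bound, we may assume that all models have error at most $\xi$.
We also have $\Delta\le\xi\le\eta/8$. A local step takes $O(\lambda)$ iterations. By
Lemma~\ref{l:out} it remains to prove validity. Let $\phi=f+2\sigma\|\cdot-x\|^2$.

\subsection{Tensor step}
The estimates have error at most $\xi+[f]_qr^q\le\eta/4$. Let $\bar u$ minimize $\phi$ on
$B(x,r)$. Under (H), $\|\bar u-x\|<r/10$. Hence $\nabla\phi(\bar u)=0$ and
$\|\nabla f(\bar u)\|<g$.

\subsection{Newton step}
Take the least $n$ with $(7/9)^{n-1}\eta\le\xi$. Then $3n\xi\le\eta$ for small $c_3$. Put
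$m_t=-\min_{B(0,r)}\mathcal M_{u_t}\ge0$. A random variable equal to $1/2$ with probability
$8/9$ and to $-1$ otherwise has moments $1/3,\,1/3,\,0$. By Taylor's formula and
\eqref{eq:rem},
\[
\tfrac89\phi(u_t+w/2)+\tfrac19\phi(u_t-w)\le\phi(u_t)+\tfrac13\mathcal M_{u_t}(w).
\]
Accounting for the model and comparison errors,
\begin{equation}\label{eq:newt}
\phi(u_{t+1})\le\phi(u_t)-m_t/3+3\xi .
\end{equation}
So $\phi(u_t)\le f(x)+\eta$ for all $t$, and Lemma~\ref{l:model} applies at every $u_t$.
Under (H), all $u_t$ are low and lie in $B(x,r/10)$.

Now let $w=u_n-u_t$ and $p(s)=\phi(u_t+sw)$. Lemma~\ref{l:probe} gives
$p''(1)\ge3\sigma\|w\|^2$. On $[0,1]$ we have
$p''(s)\ge(1-s)p''(0)+sp''(1)-2[f]_q\|w\|^q$. Integrating against $1-s$,
\[
p(1)-p(0)\ge p'(0)+\tfrac13p''(0)+\tfrac\sigma3\|w\|^2
=\tfrac32\mathcal M_{u_t}(\tfrac23w)\ge-\tfrac32m_t .
\]
With \eqref{eq:newt}, the differences $D_t=\phi(u_t)-\phi(u_n)$ satisfy
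$D_{t+1}\le\frac79D_t+3\xi$, and $D_0\le\eta$. So $D_{n-1}\le15\xi$, and \eqref{eq:newt} gives
$m_{n-1}\le54\xi$.

Finally, $\mathcal M_u(w)\le\ip{\nabla\phi(u)}w+3L_2\|w\|^2$. Take $w$ of length
$g/(12L_2)\le r$ along $-\nabla\phi(u_{n-1})$. For small $c_3$ this gives
$\|\nabla\phi(u_{n-1})\|\le12L_2m_{n-1}/g+g/4\le g/2$. Hence $\|\nabla f(u_{n-1})\|\le g$. \qed

\section{Proof of Theorem~\ref{th:low}}\label{a:low}

The level parameters \eqref{eq:par} play no role here, and we reuse their letters. Let
$q=q_k$ in part (b), $q=q_1$ in part (a), and $q=\beta$ in part (c). Put
\[
\tau=K_q/\rho\ge1,\qquad m=\lfloor c_*K_q\rfloor,\qquad\text{so that}\qquad
K_q\tau^{q-2}=\kappa .
\]
The small constant $c_*$ is fixed after the constructions. We build chains of length
$M\le2\kappa$. Note that $m$ and $\tau$ are at most $\kappa^C$.

\subsection{Hidden directions}
Let $D=\lfloor\sqrt{d/(4M)}\rfloor$, and let $\mathcal H$ be the space of triples
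$Y=(Y',Y'',Y''')$ of $D\times D$ matrices with the Frobenius norm. For independent uniform
unit vectors $e_1,e_2,e_3\in\R^D$ put
\[
E=3^{-1/2}(e_1e_2^\top,\;e_2e_3^\top,\;e_3e_1^\top),\qquad
\mathcal C(Y)=3^{3/2}\operatorname{tr}(Y'Y''Y''').
\]
The cubic form $\mathcal C$ does not depend on $E$, and its derivatives have dimension-free
bounds. Direct computation gives
\begin{equation}\label{eq:cubic}
\|E\|=1,\qquad \mathcal C(E)=1,\qquad \nabla\mathcal C(E)=3E,\qquad |\mathcal C(Y)|\le\|Y\|^3 .
\end{equation}
A uniform unit vector $e$ satisfies $\ip ev^2\le\nu\|v\|^2$ except with probability
$2\exp(-D\nu/2)$. Apply this to $e_2$ and the rows of $Y'$, and then to $e_1$ and $Y'e_2$. It
gives $|e_1^\top Y'e_2|\le\nu\|Y'\|$, and likewise for $Y''$ and $Y'''$. So, with
$\nu=C\ell/D\le C\ell\sqrt{M/d}$, every fixed $Y$ satisfies
\begin{equation}\label{eq:conc}
\mathbb P\big(|\ip EY|>\nu\|Y\|\big)\le\frac1{4M(T+1)} .
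\end{equation}
The assumption on $d$ makes $\nu$ smaller than any prescribed power of $1/\kappa$.

Our functions depend on $M$ blocks $Y_i\in\mathcal H$ and at most $M$ further scalars. The
remaining coordinates of $\R^d$ are ignored. Take independent copies $E_1,\dots,E_M$ of $E$,
and put
\[
u_i=\ip{E_i}{Y_i},\qquad t(x)=1+\max\{i:|u_i|>\nu\|Y_i\|\},\qquad\max\emptyset=0 .
\]
Write $\Phi^{[t]}$ for the function obtained from the formula for $\Phi$ by setting $u_i=0$
for $i>t$.

\subsection{Reduction to four properties}
We construct $\Phi$ with the following properties, where $\Phi^*=\min\Phi$.
\begin{itemize}
\item[(P1)] $\Phi(0)-\Phi^*\le Cm$, and $\Phi$ is PL with constant $c/m$.
\item[(P2)] $\|\nabla^2\Phi\|\le C\tau^{q-2}$ and $[\Phi]_\beta\le C\tau^{q-\beta}$.
\item[(P3)] $\Phi(x)-\Phi^*\ge cm$ whenever $t(x)\le cM$.
\item[(P4)] $|\Phi(x)-\Phi^{[t(x)]}(x)|\le\kappa^C\nu^{k+1}$; in part (c) the difference is $0$.
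\end{itemize}
These imply $N\ge cM$, as we now show.

Let $f(x)=b\,\Phi(x/a)$ with $b=F/(Cm)$ and $a^2=cb/(m\mu)$. By (P1), Assumption~\ref{as2}
holds. Also $a\ge c\sqrt{F/\mu}/m\ge cR_0/\tau$. By (P2),
\[
\|\nabla^2f\|\le Cm\mu\tau^{q-2},\qquad [f]_\beta\le Cm\mu\tau^{q-2}R_0^{2-\beta}.
\]
Since $m\mu\tau^{q-2}\le c_*L_2$, Assumption~\ref{as1} holds for small $c_*$. Let the oracle
be the same rescaling of $x\mapsto\Phi^{[t(x)]}(x)$. It is a fixed function, and by (P4) its
error is at most $\Delta$.

Consider an auxiliary run in which, in iteration $j$, the maximum defining $t(x)$ is
restricted to $i<j$. Its answers in iteration $j$ involve only $E_1,\dots,E_j$. So its queries
in iteration $j$ are independent of $(E_i)_{i\ge j}$. Treat the output as a query of iteration
$N+1$. By \eqref{eq:conc}, with probability at least $3/4$ every query of iteration $j$ has
$t(x)\le j$. On this event the auxiliary and true runs coincide. If $N+1\le cM$, then (P3)
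gives $f(\hat x)-f^*\ge cF>\varepsilon$. By averaging, the method fails with probability at
least $3/4$ for some fixed $(E_i)$. Since $K_\beta$ is large, so is $M$, and $N\ge cM$ follows.

We use three tools in the constructions.
\begin{itemize}
\item The PL part of (P1) holds if $\Phi-\Phi^*\le C(m+\|\nabla\Phi\|^2)$ everywhere, and
$\Phi-\Phi^*\le C\|\nabla\Phi\|^2$ wherever $\|\nabla\Phi\|\le c$.
\item If $\|D^j\Phi\|\le C\tau^{q-j}$ for $j=l,l+1$, then $[\Phi]_\beta\le C\tau^{q-\beta}$.
\item Fix smooth functions $\zeta,\Theta$ of $\|z\|^2$. The cutoff $\zeta\in[0,1]$ equals $1$
for $\|z\|\le2$ and $0$ for $\|z\|\ge3$. The function $\Theta$ is convex in $\|z\|^2$,
vanishes for $\|z\|\le1$, and equals $\|z\|^2-2$ for $\|z\|^2\ge3$. Then $\nabla\Theta$ is a
nonnegative multiple of $z$, and $\ip{\nabla\Theta}z\ge2\Theta$.
\end{itemize}

\subsection{The case $k=1$ and part (a)}
Let $\Gamma=\tau^{q-2}$, $n=\lceil\sqrt\Gamma\rceil$ and $M=mn$. Then $M\ge cN_1$. Put
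$\bar\tau=\tau$ if $\beta\ge4$, and $\bar\tau=1$ otherwise. Define
\[
\psi(s)=\frac{s^2}{1+s^2/\bar\tau^2},\qquad V(s)=\int_1^s\psi(v)(v-1)\,dv\ge0 .
\]
Then $|V^{(j)}|\le C\bar\tau^{4-j}$ for $2\le j\le l+1$. Rename $u_1,\dots,u_M$, in order, as
$w_{1,1},\dots,w_{1,n-1},s_1,w_{2,1},\dots,s_m$. Set $s_0=1$, $w_{i,0}=s_{i-1}/\sqrt n$ and
$w_{i,n}=s_i/\sqrt n$. With a large absolute constant $A$, let
\[
Q=\frac{n^2}2\sum_{i=1}^m\sum_{j=1}^n(w_{i,j}-w_{i,j-1})^2+\frac{\|x\|^2-\|u\|^2}2,\qquad
\Phi_0=Q+A\sum_{i=1}^mV(s_i).
\]
Both vanish at the point $x^*$ with $s_i=1$, $w_{i,j}=n^{-1/2}$ and $\|x^*\|=\|u\|$. We have
$\|x^*\|^2\le2m$ and $\Phi_0(0)\le Cm$.

\paragraph{PL condition.} Let $\bar w$ be the deviation of $w$ from the linear interpolation
of the end values $w_{i,0},w_{i,n}$. The affine map $(s,w)\mapsto(s,\bar w)$ and its inverse
are $3$-Lipschitz. In the new coordinates, $\Phi_0$ is the sum of
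\[
G(s)=\sum_{i=1}^m\Big[\tfrac12(s_i-s_{i-1})^2+AV(s_i)\Big]
\]
and a $1$-strongly convex quadratic form in the other variables, since
$4n^2\sin^2(\pi/2n)\ge1$. For $|s|\ge1$ we have $\psi(s)\ge1/2$ and
$V(s)\le\psi(s)(s-1)^2$. Therefore
\begin{equation}\label{eq:grow}
\ip{\nabla\Phi_0}{x-x^*}=2Q+A\sum_i\psi(s_i)(s_i-1)^2\ge c\big(\Phi_0+\|x-x^*\|^2\big)-Cm .
\end{equation}
By Cauchy--Schwarz, $\Phi_0\le C(m+\|\nabla\Phi_0\|^2)$.

Suppose now that $\|\nabla\Phi_0\|\le1/12$. Then $|\partial_iG|\le1/4$, and so
$A|V'(s_i)|\le4\max_{j\ge0}|s_j|+1/4$. Since $|V'(s)|\ge|s|/4$ for $|s|\ge2$, large $A$ forces
$\max_j|s_j|\le2$. Then $|V'(s_i)|\le9/A$, so each $s_i$ is within $1/20$ of $0$ or of $1$. If
$i$ is the first index with $s_i$ near $0$, then $V'(s_i)\le0$ and
$\partial_iG\le2s_i-s_{i-1}-s_{i+1}<-1/4$; for $i=m$ read $s_{m+1}=s_m$. This is a
contradiction. So all $s_i$ are near $1$. There \eqref{eq:grow} holds without the term $Cm$,
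and $\Phi_0\le C\|\nabla\Phi_0\|^2$.

\paragraph{Cutoff.} With large constants $C$ and $A_3$, let $R=C(\tau+\sqrt m)$ and
\[
\Phi(x)=\zeta(x/R)\Phi_0(x)+A_3\Gamma R^2\,\Theta(x/R).
\]
On $B(0,R)$ we have $\Phi=\Phi_0$. Outside this ball,
$\ip{\nabla\Phi}{x-x^*}\ge c(\Phi+\|x\|^2)$. For $\|x\|\le2R$ this follows from
\eqref{eq:grow}. For $\|x\|\ge2R$ the second term dominates, because
$|\zeta\Phi_0|+R\|\nabla(\zeta\Phi_0)\|\le C\Gamma R^2$ and $\zeta\Phi_0$ vanishes outside
$B(0,3R)$. This proves (P1).

For $2\le j\le l+1$, the $j$-th derivative of $\zeta Q+A_3\Gamma R^2\Theta$ is at most
$C\Gamma R^{2-j}\le C\tau^{q-j}$. By the Leibniz rule, that of $\zeta\sum_iV(s_i)$ is at most
$C\bar\tau^{4-j}$. Since $\bar\tau^2\le\Gamma$ and $\bar\tau^{4-\beta}=\tau^{q-\beta}$, (P2)
follows.

If $\|x\|\ge2R$, then $\Phi\ge R^2\ge m$. If $\|x\|\le2R$ and $t(x)\le M/2$, then
$|s_i|\le2R\nu\le1/2$ for $i\ge m/2$, and $\Phi\ge cm$. This proves (P3).

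Truncation at $t=t(x)$ matters only for $\|x\|\le3R$. It changes only summands involving $u_i$
with $i\ge t$, and these satisfy $|u_i|\le3R\nu$. Each such summand is a homogeneous quadratic
or a term $AV(s_i)$, and $V(s)-V(0)=O(|s|^3)$. The change is at most $CM\Gamma(R\nu)^2$, which
is (P4).

For part (a), note that $|\Phi-\Phi^{[0]}|\le CM\Gamma R\nu$ when $t(x)=1$. Let the oracle
return $\Phi^{[0]}$ at such points and $\Phi$ elsewhere. Run the method against $\Phi^{[0]}$,
which does not depend on $(E_i)$. By \eqref{eq:conc}, with probability at least $3/4$ all
queries and the output have $t(x)=1$. Then the true run is the same, and (P3) applies.

\subsection{The case $k\ge2$ with $q_k<\beta$}\label{a:poly}
Now $q\ge\max\{4,k+1\}$ is an integer. We take $M=m$ and write $s_i=u_i$, $s_0=1$. The hidden
coordinates may enter only through terms of degree $q$. For even $q$ such terms cannot tell
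$s$ from $-s$, and we break this symmetry with $\mathcal C$. For odd $q$ they are unbounded
below, and we confine them with a curved valley.

\paragraph{A scalar chain.} Let $V(0)=0$, with $V'(s)=s^{q-2}(s-1)$ for even $q$ and
$V'(s)=s^{q-1}(s^{q-2}-1)$ for odd $q$. Put
\[
G(s)=\sum_{i=1}^m\Big[\tfrac12s_i^2+AV(s_i)-s_{i-1}^{q-1}s_i\Big].
\]
For a small $\epsilon_0$ and all large $A$, we claim that
\begin{equation}\label{eq:cube}
\max_i|\partial_iG|\le\tfrac14\ \Longrightarrow\ s\in[1-\epsilon_0,1+\epsilon_0]^m,
\qquad\text{and}\quad\nabla^2G\succeq I\text{ on this cube.}
\end{equation}
The second statement holds because $V''(1)\ge1$. For the first, we have
$A|V'(s_i)|\le C\max_{j\ge0}|s_j|^{q-1}$, while $|V'(s)|\ge|s|^{q-1}/2$ for $|s|\ge2$. So
$\max_j|s_j|\le2$, and each $s_i$ is within $\epsilon_0$ of $0$ or of $1$. At the first index
with $s_i$ near $0$, we would have $V'(s_i)\le0$ and $\partial_iG\le-1+C\epsilon_0<-1/4$.

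\paragraph{The function.} A block is $z=(Y,y)\in\mathcal H\times\R$. Write $r=\|Y\|$,
$s=\ip EY$ and $v=y-r^2$. Define
\[
\begin{array}{llll}
q\text{ even:}& p(Y)=\frac12r^2+A_1r^q-\frac A{q-1}r^{q-4}\mathcal C(Y),&\chi(y)=0,
&A_2=A_1-A/q;\\[3pt]
q\text{ odd:}& p(Y)=\frac12r^2,&\chi(y)=\frac{A}{2q-2}\,y^{q-1},&A_2=A/q .
\end{array}
\]
Let $\bar p(Y)=p(Y)+\chi(r^2)$. For large $A_1$ it is $\frac12$-strongly convex. Indeed, in
the even case $\nabla^2r^q\succeq qr^{q-2}I$, while the last term of $p$ has Hessian
$O(Ar^{q-3})$. In both cases $p,\chi\ge0$. By \eqref{eq:cubic},
\begin{equation}\label{eq:line}
\nabla\bar p(sE)\text{ is parallel to }E,\qquad \bar p(sE)-A_2s^q=\tfrac12s^2+AV(s).
\end{equation}
Enlarge $\tau$ by a constant factor, which does not affect (P1)--(P4). With
$B=B_0\tau^{q-4}$, set
\begin{gather*}
U=p(Y)+\chi(y)+\tfrac B2v^2-A_2s^q,\qquad W=\zeta(z/\tau)U+A_3\tau^q\,\Theta(z/\tau),\\
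\Phi=\sum_{i=1}^m(W_i-J_i),\qquad J_i=\zeta_{i-1}\zeta_i\,s_{i-1}^{q-1}s_i .
\end{gather*}
Here $W_i$ is $W$ for block $i$, $\zeta_i=\zeta(z_i/\tau)$, and $\zeta_0=1$. The constants are
chosen in the order $A,A_1,B_0,A_3$.

On $\|z\|\le3\tau$ we have $\|D^jU\|\le C\tau^{q-j}$ for $0\le j\le l+1$. Each summand of $\Phi$
involves at most two adjacent blocks. So $\|D^j\Phi\|\le C\tau^{q-j}$ for $2\le j\le l+1$,
which gives (P2). Truncation at $t(x)$ changes $\Phi$ by at most $Cm(3\tau\nu)^q$, which gives
(P4).

\paragraph{Growth.} Let $X=\ip Y{\nabla_Y}+2y\,\partial_y$, so that $Xv=2v$. Put
$\omega=\min\{r,3\tau\}^q$. We claim that
\begin{equation}\label{eq:X}
XW\ge\tfrac A4\omega+\tfrac12\|z\|^2-C_3,\qquad XW\ge cW-C,
\end{equation}
where $C_3$ does not depend on $B_0$, $A_3$ or $\tau$.

First let $\|z\|\le2\tau$. For even $q$ we have $XU\ge Ar^q-Ar^{q-1}+2Bv^2$. For odd $q$ we
have $XU\ge Ay^{q-1}+2Bv^2-Ar^q$. In the odd case, either $y\ge r^2/2$ and
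$y^{q-1}\ge2^{1-q}r^{2q-2}$, or $Bv^2\ge Br^4/4\ge2^{2-q}B_0r^q$. So for large $B_0$ both
parities give
\[
XU\ge\tfrac A2r^q+\chi(y)+Bv^2-C,
\]
with $C$ independent of $B_0$. Together with $y^2\le2v^2+2r^4$ and $X\Theta\ge2\Theta$, this
proves \eqref{eq:X}. For $\|z\|\ge2\tau$ we have $|\zeta U|+|X(\zeta U)|\le C\tau^q$. There the
term with $\Theta$ dominates when $A_3$ is large, and \eqref{eq:X} holds again.

Let $X_i$ act on block $i$, and put $\omega_0=1$. The quantities $|J_i|$, $|X_{i-1}J_i|$ and
$|X_iJ_i|$ are at most $C_2(\omega_{i-1}+\omega_i)$, where $C_2$ depends only on $q$. Take
$A\ge48C_2$. Average the two inequalities in \eqref{eq:X} and sum over the blocks:
\[
2\|x\|\|\nabla\Phi\|\ge\sum_iX_i\Phi\ge c(\Phi+\|x\|^2)-Cm .
\]
Hence $\Phi\le C(m+\|\nabla\Phi\|^2)$.

\paragraph{Points with small gradient.} Suppose every block of $\nabla\Phi$ has norm at most
$2c_0\le1$. By \eqref{eq:X},
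$\frac A4\omega_i+\frac14\|z_i\|^2\le C_3+4+4C_2\max_j\omega_j$. Taking the index with the
largest $\omega_i$ bounds $\max_j\omega_j$. So $\|z_i\|\le C_0$ for all $i$, with $C_0$
independent of $B_0$, $A_3$ and $\tau$. We take $\tau>2C_0+3$, so that the cutoffs are inactive
in what follows. Put
\[
\bar\Phi(Y_1,\dots,Y_m)=\sum_i\big[\bar p(Y_i)-A_2s_i^q-s_{i-1}^{q-1}s_i\big].
\]
From $\partial_{y_i}\Phi=\chi'(y_i)+Bv_i$ we get $|v_i|\le C/B$. The vector
$\nabla_{Y_i}\Phi+2Y_i\partial_{y_i}\Phi$ differs from $\nabla_{Y_i}\bar\Phi$ by
$2Y_i(\chi'(y_i)-\chi'(r_i^2))$. So $|v_i|$ and $\|\nabla_{Y_i}\bar\Phi\|$ are at most
$\epsilon_1=C(c_0+1/B_0)$, where $C$ does not depend on $c_0$ or $B_0$.

Let $Y_i^\perp=Y_i-s_iE_i$. By \eqref{eq:line} and strong convexity,
\[
\ip{\nabla_{Y_i}\bar\Phi}{Y_i^\perp}
=\ip{\nabla\bar p(Y_i)-\nabla\bar p(s_iE_i)}{Y_i^\perp}\ge\tfrac12\|Y_i^\perp\|^2 .
\]
Thus $\|Y_i^\perp\|\le2\epsilon_1$, and then $|\partial_iG(s)|\le C\epsilon_1\le1/4$ for small
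$c_0$ and large $B_0$. By \eqref{eq:cube}, the point lies in
\[
\mathcal N=\{|s_i-1|\le\epsilon_0,\ \|Y_i^\perp\|\le2\epsilon_1,\ |v_i|\le\epsilon_1
\ \text{for all }i\}.
\]
This set is convex in the coordinates $(Y_i,v_i)$. On it, the change of coordinates has a
bounded Jacobian with bounded inverse. In these coordinates
\[
\Phi=\bar\Phi+\sum_i\big[\chi(r_i^2+v_i)-\chi(r_i^2)+\tfrac B2v_i^2\big].
\]
Where all $Y_i^\perp=0$, the Hessian of $\bar\Phi$ splits by \eqref{eq:line}. It equals
$\nabla^2G$ on the span of the $E_i$, and is at least $\frac12I$ on the complement. So on
$\mathcal N$ the $YY$ block of the Hessian of $\Phi$ is at least $(\frac12-C\epsilon_1)I$. The
$vv$ block is at least $BI$, and the mixed block has norm at most $C$. Thus $\Phi$ is
$\frac14$-strongly convex on $\mathcal N$ in these coordinates.

The function $\Phi$ is coercive, and its minimizer has zero gradient, so it lies in
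$\mathcal N$. Hence $\Phi^*\ge-Cm$, and $\Phi-\Phi^*\le C\|\nabla\Phi\|^2$ on $\mathcal N$.
Since $\Phi(0)=0$, (P1) follows.

\paragraph{The gap.} At $Y_i=E_i$, $y_i=1$ we have $\Phi=m(AV(1)-\frac12)\le-m/2$. Now let
$t=t(x)\le cm$. The first $t$ summands form the same function with $t$ blocks, so their sum is
at least $-Ct$. Each later summand is at least $-C(3\tau\nu)^q$, because $p,\chi\ge0$. So
$\Phi(x)\ge-m/4$, which is (P3).

\subsection{Exact values}
Part (c) also covers part (b) when $k\ge2$ and $q_k=\beta$. Take the construction of
Appendix~\ref{a:poly} with degree $4$, a constant cutoff radius, and
$M=m=\lfloor c_*K_\beta\rfloor$. Let $\vartheta$ be smooth, equal to $0$ on
$[-\epsilon_2,\epsilon_2]$ and to $1$ outside $[-2\epsilon_2,2\epsilon_2]$. Multiply the term
$A_2s_i^4$ by $\vartheta(s_i)$, and $J_i$ by $\vartheta(s_{i-1})$.

This changes each summand and its gradient by at most $C\epsilon_2^2$, and changes nothing on
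$\mathcal N$. Fix the constant $\epsilon_2$ so small that each block of the gradient changes
by at most $c_0$. Then the growth bound persists, and every point with gradient norm at most
$c_0$ still lies in $\mathcal N$. So (P1) and (P3) hold as before. All derivatives of orders
$2$ to $l+1$ are bounded by $C$, which gives (P2) with $q=\beta$.

Finally, for $i\ge t(x)$, either $\zeta_i=0$ or $|s_i|\le C\nu\le\epsilon_2$. Every term
affected by the truncation therefore vanishes, and $\Phi^{[t(x)]}(x)=\Phi(x)$. This is (P4)
with no noise. \qed

\end{document}
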